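\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{{\mathbf{prox}}}
\newcommand{\cC}{{\mathcal{C}}}
\newcommand{\cG}{{\mathcal{G}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\Egap}{E_{\mathrm{gap}}}
\newcommand{\Edist}{E_{\mathrm{dist}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the inverse cubic barrier for potential function-based minimization of the proximal gradient mapping in norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
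\maketitle

\begin{abstract}
In convex composite optimization, step-by-step potential function arguments give the rate $O(N^{-3})$ for the smallest squared norm of the proximal gradient mapping, whereas the optimal rate is $O(N^{-4})$. We show that this gap is inherent in such arguments. A proof has memory $m$ if it keeps the tangent planes of at most $m$ past iterates at a time for use at later iterates. All other interpolation inequalities among the iterates and a minimizer are free, and the potential function is arbitrary. Over all deterministic first-order methods in high dimension, and for $5\le m\le c\ln N$, the best rate provable with memory $m$ is $N^{-3}(\ln N/m)^{-\Theta(m)}$. Memory of order $\ln N$ is necessary to improve the exponent $3$, and it is sufficient for every exponent below $4$.
\end{abstract}

\section{Introduction}
The norm of the gradient is the optimality measure that a first-order method can observe, and Nesterov \cite{Nes12} asked how fast it can be made small. For composite problems the same role is played by the proximal gradient mapping. After $N$ oracle calls, the optimal rates for the squared norm are $N^{-2}$ under a bound on the initial optimality gap and $N^{-4}$ under a bound on the initial distance \cite{Nem92,CDHS21,KF21,LPR21}; see \cite{LOZ26,BA25,GJP26} for recent refinements.

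Potential functions are the usual tool for proving rates. Diakonikolas and Wang \cite{DW22} developed a potential function-based framework for the gradient norm. Chen and Zhang \cite{CZ22} carried it over to composite optimization by means of two properties of the proximal gradient mapping, norm monotonicity and refined descent. The potentials in these works that are verified one step at a time give $N^{-1}$ and $N^{-3}$, and the rate $N^{-3}$ also appears in \cite{LSY22}. Both rates miss the optimum by a factor of $N$. The known proofs of the optimal rates are of a different kind: they compare the iterates with the final iterate, or with minimizers of auxiliary problems. One may therefore ask whether a better method, together with a better step-by-step potential, could close the gap.

We show that it cannot, and we determine how far from local a proof has to be. Convexity gives two inequalities for each pair of iterates. The forward one evaluates the later tangent plane at the earlier point, and the backward one does the opposite. We allow all forward inequalities and all inequalities involving a minimizer. We also allow any deterministic method and any potential function, quadratic or not, of the whole history. The only restriction is that backward inequalities refer to at most $m$ stored iterates, which may be chosen adaptively. The proofs in \cite{CZ22} have $m\le1$. For $5\le m\le c\ln N$, with $c$ an absolute constant, we prove that the best dimension-free rates provable in this way are
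\[
\frac1N\Big(\frac{\ln N}{m}\Big)^{-\Theta(m)}\qquad\text{and}\qquad \frac1{N^3}\Big(\frac{\ln N}{m}\Big)^{-\Theta(m)}.
\]
So bounded memory can improve the rates of \cite{CZ22} by powers of $\ln N$, and by nothing more. Any improvement of the exponents needs memory of order $\ln N$, and memory of this order reaches all exponents below the optimal values $2$ and $4$. The lower bounds hold already for smooth problems in dimension $2N+1$, and the upper bounds hold for composite problems.

Our lower bounds concern proofs, and they differ in this respect from the closest earlier results. First, Du \cite{Du26} determined the exact worst-case smallest gradient of Nesterov's method, which is a statement about one method. Second, Vernimmen and Glineur \cite{VG26}, settling a conjecture of \cite{DW22}, showed that the last iterate of a nonadaptive, horizon-independent linear-span method cannot beat the order $N^{-1}$ at all horizons. We consider the best iterate of an adaptive method that knows the horizon, where no such obstruction exists. Third, the systematic searches for potential functions in \cite{TVL18,TB19,UBTG25} verify each step on a short window of iterates, and \cite{BUGDT26,YSNYM26} look for sparse or Lyapunov-style forms of given proofs. Trajectories that obey only inequalities of bounded lag are used in \cite{PT26} to study the heavy-ball method. Our result limits what a search over windows of bounded length can find, whichever deterministic method it is applied to.

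Section 2 fixes the setting and defines the memory of a proof. Section 3 contains the two main tools: a construction of hard sequences of convex functions, and routines that turn extra memory into speed. Section 4 derives the lower and upper bounds. Section 5 lists what remains open.

\section{Preliminaries and preliminary results}
All norms are Euclidean. Inequalities between vectors are understood coordinatewise.

\subsection{The proximal gradient mapping}
We consider the problem
\[
\min_{x\in\RR^d}\ \varphi(x):=f(x)+g(x).
\]
\begin{assumption}[Composite model]\label{ass}
The function $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, closed and convex, and $\varphi$ has a minimizer $x^*$.
\end{assumption}
After dividing $\varphi$ by $L$, we take $L=1$ throughout. For $t>0$ let $\prox_{tg}(z):=\arg\min_x\{g(x)+\frac1{2t}\|x-z\|^2\}$. The proximal gradient mapping is
\[
\cG(x,t):=t^{-1}\big(x-\prox_{tg}(x-t\nabla f(x))\big).
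\]
By \cite[Lemma 3.2 and Theorem 3.1]{CZ22}, we have $\|\cG(x,t)\|\le\|r\|$ for every $r\in\partial\varphi(x)$, and the step from $x$ to $x-\cG(x,1)$ produces a subgradient of $\varphi$ of norm at most $\|\cG(x,1)\|$. Hence making $\cG$ small and finding a small subgradient are the same task. If $g\equiv0$, then $\cG(x,t)=\nabla f(x)$.

\subsection{Records and interpolation inequalities}
A method makes calls of two kinds. A \emph{gradient call} at $x$ returns $f(x)$ and $\nabla f(x)$. A \emph{proximal call} at $(z,t)$ returns $x=\prox_{tg}(z)$ together with $f(x)$, $\nabla f(x)$, $g(x)$ and $s=(z-x)/t\in\partial g(x)$.

The outcome of the $k$th call is a \emph{record} $(x^k,f_k,u^k)$, where $u^k$ stands for the gradient. After a proximal call the record also contains $(g_k,s^k)$ and is called \emph{full}. A full record has the value $\varphi_k:=f_k+g_k$ and the \emph{residual} $r^k:=u^k+s^k$. Record $1$ is a full record at the initial point, and the minimizer is described by a full record $*$ with $r^*=0$.

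For two records $i,j$ we denote by $I(i,j)$ the inequalities
\[
f_i\ge f_j+\ip{u^j}{x^i-x^j}+\tfrac12\|u^i-u^j\|^2,\qquad g_i\ge g_j+\ip{s^j}{x^i-x^j},
\]
the second being present only if both records are full. These are the inequalities of performance estimation \cite{DT14}, and they contain all that Assumption \ref{ass} says about the records.

\begin{fact}[{\cite[Theorem 4]{THG17}}]\label{fact}
A finite family of records that includes $*$ is generated by some pair $(f,g)$ satisfying Assumption \ref{ass} if and only if $I(i,j)$ holds for all pairs $i,j$ in the family.
\end{fact}

For $i,j\neq *$, we call $I(i,j)$ \emph{forward} if $i<j$ and \emph{backward} if $i>j$. Multiplying all vectors by $\kappa>0$ and all values by $\kappa^2$ preserves every $I(i,j)$. We refer to this as rescaling.

\subsection{The potential function-based framework and its memory}
Let us see which inequalities are used in \cite{CZ22}. For the proximal gradient method, the potential is $k\|\cG(x^k,1)\|^2+\varphi(x^k)-\varphi_*$. Its decrease follows from norm monotonicity and refined descent, which involve only consecutive records. The accelerated method starts with $v^0$ at the initial point and reads
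\begin{equation}\label{APG}\tag{APG}
z^i=\frac{B_{i-1}y^{i-1}+b_iv^i}{B_i},\qquad y^i=z^i-\cG(z^i,1),\qquad v^{i+1}=v^i-b_i\cG(z^i,1),
\end{equation}
where $b_i=(i+1)/4$ and $B_i=(i+1)(i+2)/8$. Its potential can be written as
\begin{equation}\label{pot}
\sum_{j=0}^i\frac{B_j-b_j^2}{2}\|\cG(z^j,1)\|^2+B_i(\varphi(y^i)-\varphi_*)+\frac12\|v^{i+1}-x^*\|^2 .
\end{equation}
The decrease of \eqref{pot} needs no backward inequality at all; see the Appendix. In contrast, the analysis of the optimal method OGM-G in \cite{KF21,DW22} uses $I(N,k)$ for every $k$. The next definition covers the whole range between these cases.

\begin{definition}[Scheme and admissible run]\label{def:run}
A \emph{scheme with memory $m$} is a deterministic rule which, given records $1,\dots,k-1$, selects the $k$th call and a set of \emph{stored} indices
\[
S_k\subseteq S_{k-1}\cup\{k-1\},\qquad |S_k|\le m,\qquad S_1=\emptyset .
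\]
An \emph{admissible run} of the scheme consists of records $1,\dots,N,*$ such that for every $k$:
\begin{enumerate}
\item[(A)] if $k\ge2$, record $k$ matches the selected call, that is, $x^k=x$ or $x^k+ts^k=z$;
\item[(B)] $I(k,*)$ and $I(*,k)$ hold, and so does $I(i,k)$ for all $i<k$;
\item[(C)] $I(k,i)$ holds for all $i\in S_k$.
\end{enumerate}
\end{definition}

The calls may depend on the entire history, on $N$, and on the bound in the initial condition. The number $m$ limits only the inequalities that the analysis may use. Points that occur only in the analysis, such as an extra proximal gradient step, are counted as calls.

\begin{definition}[Potential function with memory $m$]
Fix a scheme with memory $m$ and an initial condition. A \emph{potential function proof} of the bound $\varepsilon^2$ is a sequence of extended real-valued functions $\cC_k$ of the records $1,\dots,k,*$ such that
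\[
\varepsilon^2\ge\cC_1\ge\cC_2\ge\dots\ge\cC_N\ge\min_{k\ \mathrm{full}}\|r^k\|^2
\]
on every admissible run that satisfies the initial condition.
\end{definition}

Such a proof exists if and only if $\min_k\|r^k\|^2\le\varepsilon^2$ on all these runs. Indeed, one can take for $\cC_k$ the supremum of $\min_i\|r^i\|^2$ over all admissible continuations of the given records.

We define $\Egap(m,N)$ as the infimum of the numbers $E$ such that, for all $d$ and $\Delta>0$, some scheme with memory $m$ has a proof of the bound $E\Delta$ under the condition $\varphi_1-\varphi_*\le\Delta$. We define $\Edist(m,N)$ in the same way, with the bound $ER^2$ and the condition $\|x^1-x^*\|\le R$. These are the best rates provable with memory $m$.

\section{New properties under limited memory}
We begin with three auxiliary lemmas, which are proved in the Appendix. The remaining two subsections give the tools for the lower and the upper bounds.

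\subsection{Basic lemmas}
The first lemma will bound the cost of restarts in the lower bound construction.

\begin{lemma}\label{lem:count}
Let $0<\eta\le1$ and $T\le n$. Consider a family of integer triples $(j,s,t)$ with $1\le j\le n$ and $0\le s<t\le T$. Suppose that intervals $(s,t]$ with the same $j$ are disjoint, and that any two triples $(j,s,t)$, $(j',s',t')$ with $t<t'$ satisfy $j'\ge j-2n(t-s)/t$. Then
\[
\sum (t-s)^\eta\le 48\,nT^\eta/\eta^2 .
\]
\end{lemma}

The other two lemmas concern upper bounds. After step $k$, the records with indices in $S_k\cup\{k\}$ are called \emph{available}. If $i<j$ are available at the same time, then $i\in S_j$, so both $I(i,j)$ and $I(j,i)$ hold.

A \emph{regularizer of modulus $\mu>0$} is a function $q(x)=\frac\mu2\|x\|^2+\ip{w}{x}+\mathrm{const}$. For a full record $A$ at the point $x_A$, put $\psi_A:=\varphi_A+q(x_A)$ and $r_A^q:=r_A+\nabla q(x_A)$. Any two full records that are available at the same time satisfy
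\begin{equation}\label{cut}
\psi_B\ge\psi_A+\ip{r^q_A}{x_B-x_A}+\frac\mu2\|x_B-x_A\|^2 .
\end{equation}

\begin{definition}[Halving routine]
We say that $\cH(m,\mu,T)$ holds if for every regularizer $q$ of modulus $\mu$ there is a deterministic routine with the following property. Started from an available full record $A$ of an admissible run, it makes at most $T$ calls, stores at most $m$ records at a time, and returns an available full record $B$ with $\|r^q_B\|\le\frac12\|r^q_A\|$.
\end{definition}

A caller may keep further records stored while the routine runs. The second lemma restates the norm monotonicity of \cite[Theorem 3.1]{CZ22} in this language.

\begin{lemma}\label{lem:base}
$\cH(1,\mu,2/\mu)$ holds for every $0<\mu\le1$.
\end{lemma}

The last lemma converts halving routines into rates. Its second part is the usual concatenation with an accelerated method \cite{Nes12,LPR21}.

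\begin{lemma}\label{lem:rate}
\begin{enumerate}
\item[(i)] If $\cH(m,\mu,T)$ holds with $\mu\le1\le T$, and $N\ge4+T\log_2(4N/\mu)$, then $\Egap(m+1,N)\le8\mu T/N$.
\item[(ii)] For $N\ge4$ we have $\Edist(m,N)\le4\lfloor N/4\rfloor^{-2}\Egap(m,\lfloor N/2\rfloor)$.
\end{enumerate}
\end{lemma}

\subsection{Hard sequences of convex functions}
Let $Y$ be the space of finitely supported real sequences, and let $Y_-:=\{y\in Y:y\le0\}$. Let $\cP$ be the class of maxima of finitely many affine functions $c+\ip{a}{y}$ with $a\in Y$, $a\ge0$ and $c\le0$. This class is closed under maxima and convex combinations, and its members are nonpositive on $Y_-$.

A \emph{witness} for $p\in\cP$ is a vector $v\ge0$ such that $\ip av\ge1$ for every subgradient $a$ of $p$. It certifies that all subgradients have norm at least $1/\|v\|$. We always take $v$ to be supported on the coordinates on which $p$ depends. A sum of witnesses for several functions is a witness for their maximum.

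Fix $N$, $m$ and $\tau>0$, and consider the following game. In round $t=1,\dots,N$:
\begin{enumerate}
\item the player names $S_t\subseteq S_{t-1}\cup\{t-1\}$ with $|S_t|\le m$, where $S_1=\emptyset$;
\item the adversary opens finitely many new coordinates, and names a function $p_t\in\cP$ of the coordinates opened so far;
\item the player names $y^t\in Y_-$ and $a^t\in\partial p_t(y^t)$ such that $y^t_c\ge-\tau a^t_c$ for every coordinate $c$ opened in this round.
\end{enumerate}
Write $\ell_t(y):=p_t(y^t)+\ip{a^t}{y-y^t}$ for the tangent chosen in round $t$.

The classical resisting oracle \cite{NY83} adds one affine piece per round and keeps all of them. The squared norm of its witness then grows linearly in $t$. The next theorem shows that an arbitrarily small power of $t$ suffices if only $m$ tangents have to be respected.

\begin{theorem}[Short witnesses]\label{th:game}
Let $m\ge0$, $0<\eta\le1$ and $\tau,\rho>0$. The adversary has a strategy such that, in every round $t\le N$,
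\begin{enumerate}
\item[(a)] $p_t(y^t)\ge-\rho t$;
\item[(b)] $p_t(y^i)\le p_i(y^i)$ for all $i<t$;
\item[(c)] $p_t\ge\ell_i$ on $Y$ for all $i\in S_t$;
\item[(d)] $p_t$ has a witness $v$ with $\|v\|^2\le\frac\tau\rho\,(80/\eta)^{2m}\,t^\eta$.
\end{enumerate}
\end{theorem}

The idea is as follows. A strategy for memory $m-1$ works as long as one of the $m$ stored tangents does not rely on it. Otherwise it must be restarted, and each restart lengthens the witness. We run many copies whose values fall at different speeds. If a fast copy has to be restarted soon, then all stored points are low, and the slower copies can be built into the function for good. Once this has happened to enough copies, the old witness can be discarded.

\begin{proof}
Replacing $p_t(y)$ by $\alpha p_t(y/\beta)$ changes $(\tau,\rho)$ into $(\tau\beta^2/\alpha,\alpha\rho)$ and multiplies witnesses by $\beta/\alpha$. So for each $m$ it suffices to treat one pair $(\tau,\rho)$.

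We use induction on $m$. For $m=0$ and $\tau=\rho=1$, open one coordinate $c$ in round $t$ and put $p_t(y)=y_c-(t-1)$. Then (a)--(d) are immediate. Now let $m\ge1$, $(\tau,\rho)=(1,4)$ and $M:=(80/\eta)^{2(m-1)}$. The bound required in (d) is $1600Mt^\eta/\eta^2$.

\medskip\noindent\emph{Step 1: the functions.} Put $n:=N$ and $\theta:=1/(2n)$. We use $n+1$ \emph{layers}, with parameters
\[
\theta_j:=\theta,\quad\rho_j:=1+j/n\quad(1\le j\le n),\qquad\qquad\theta_{n+1}:=1,\quad\rho_{n+1}:=4 .
\]
The rounds are divided into \emph{phases}. Consider a phase that is preceded by $b$ rounds, and number its own rounds $t=1,2,\dots$. The phase has a fixed \emph{base} $h_0\in\cP$. In the first phase, $h_0(y)=y_c$ for a coordinate $c$ opened in round $1$.

At the start of the phase all layers are \emph{unlocked}. Each unlocked layer $j$ runs a \emph{subgame}, which is a copy of the strategy for memory $m-1$ and parameters $(\theta_j,\rho_j)$, played on coordinates of its own. Suppose that the current subgame of layer $j$ started after round $s$ of the phase, and that it names the function $\tilde p$ in round $t$. Put $e_{j,t}:=\tilde p-4b-\rho_js$. By (a) for the subgame, whose moves are specified in Step 2,
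\begin{equation}\label{band}
e_{j,t}(y^t)\ge-4b-\rho_jt,\qquad\qquad e_{j,t}\le-4b-\rho_js\ \text{ on }Y_- .
\end{equation}
When a subgame ends, its last function $e_{j,t}$ becomes a \emph{frozen part} of the layer for the rest of the phase. For an unlocked layer, let $h_{j,t}$ be the maximum of $e_{j,t}$ and the frozen parts. For a \emph{locked} layer, let it be the maximum of the frozen parts. Put $h_{0,t}:=h_0$.

Let $\Lambda_j:=[0,1]$ if layer $j$ is unlocked, and $\Lambda_j:=\{1\}$ if it is locked. In round $t$ the adversary names $p_t:=F_{n+1}$, where
\begin{equation}\label{nest}
F_0:=h_0,\qquad F_j:=\max_{\lambda_j\in\Lambda_j}\big\{(1-\theta_j\lambda_j)F_{j-1}+\theta_j\lambda_jh_{j,t}\big\}.
\end{equation}
Unrolling the recursion gives
\begin{equation}\label{flat}
p_t=\max_{\lambda\in\Lambda_1\times\dots\times\Lambda_{n+1}}\ \sum_{j=0}^{n+1}\omega_j(\lambda)h_{j,t},\qquad\omega_j(\lambda):=\theta_j\lambda_j\prod_{l>j}(1-\theta_l\lambda_l),
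\end{equation}
with the convention $\theta_0\lambda_0=1$. The weights $\omega_j$ are nonnegative and sum to one.

\medskip\noindent\emph{Step 2: the moves in the subgames.} Let the player choose $(y^t,a^t)$. By the subdifferential rules for maxima and sums, there are numbers $\lambda^t_j$ attaining the maxima in \eqref{nest} at $y^t$, and tangents $\ell_{j,t}$ of $h_{j,t}$ at $y^t$, such that
\begin{equation}\label{dec}
\ell_t=\sum_{j=0}^{n+1}\omega_j(\lambda^t)\ell_{j,t}.
\end{equation}
We say that round $t$ \emph{uses} the current subgame of an unlocked layer $j$ if $\lambda_j^t>0$ and $e_{j,t}(y^t)=h_{j,t}(y^t)$. In that case $\ell_{j,t}$ is a convex combination of tangents of frozen parts and of one tangent of $e_{j,t}$ at $y^t$. We pass $y^t$ and the slope $\tilde a$ of this last tangent to the subgame. If the subgame is not used, we pass $y^t$ and any $\tilde a\in\partial e_{j,t}(y^t)$.

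This move is legal. Indeed, let $c$ be a coordinate that the subgame has just opened. Only $e_{j,t}$ depends on it, and $\omega_j\le\theta_j$. Hence $a_c^t\le\theta_j\tilde a_c$, and so $y^t_c\ge-\theta_j\tilde a_c$.

Next the player names the set $S$ for the following round. A subgame is \emph{saturated} if $m$ members of $S$ use it, and in that case all members do. We proceed as follows.
\begin{itemize}
\item Every saturated subgame ends. If it belongs to layer $j$ and started after round $s$, then all layers $j'$ with $\rho_{j'}t<\rho_js$ become locked, and their subgames end as well.
\item Every subgame that continues receives the set of those members of $S$ that use it. This is a legal move for memory $m-1$.
\item Every unlocked layer whose subgame has ended starts a new one.
\end{itemize}
Since $\rho_{j'}t<\rho_js$ forces $j'<j$, the locked layers form an initial segment of $\{1,\dots,n\}$.

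If layer $n$ becomes locked, the phase ends instead, and a new phase begins. Its base is the function \eqref{flat} of round $t$ with $\Lambda_1=\dots=\Lambda_n=\{1\}$, namely
\begin{equation}\label{newbase}
h_0^{\mathrm{new}}:=\max\Big\{h_{n+1,t},\ (1-\theta)^nh_0+\sum_{j=1}^n\theta(1-\theta)^{n-j}h_{j,t}\Big\}\le p_t .
\end{equation}

\medskip\noindent\emph{Step 3: locking respects the stored tangents.} We claim that once a layer $j'$ is locked, every stored round $i$ belongs to the present phase and has $\lambda^i_{j'}=1$.

This is clear for rounds played after the locking. Suppose that the locking happens after round $t$ and is caused by a saturated subgame of layer $j$ that started after round $s$. Every $i\in S$ uses this subgame, so $s<i\le t$. In round $i$ the layers $j',\dots,j$ were unlocked, so $F_{j'-1}\le F_{j-1}$. Moreover, $\lambda_j^i>0$ implies $F_{j-1}(y^i)\le h_{j,i}(y^i)=e_{j,i}(y^i)$. By \eqref{band},
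\[
F_{j'-1}(y^i)\le e_{j,i}(y^i)\le-4b-\rho_js<-4b-\rho_{j'}i\le h_{j',i}(y^i).
\]
Therefore $\lambda^i_{j'}=1$, as claimed.

\medskip\noindent\emph{Step 4: proof of (a), (b) and (c).} Layer $n+1$ is never locked, so $p_t\ge e_{n+1,t}$. Then \eqref{band} gives $p_t(y^t)\ge-4(b+t)$, which is (a).

For (b), first let $i<t$ be a round of the present phase. We show that $h_{j,t}(y^i)\le h_{j,i}(y^i)$. This is trivial if $j=0$ or if layer $j$ was locked in round $i$. Otherwise $h_{j,t}$ is a maximum of functions of three types:
\begin{itemize}
\item parts that were already frozen in round $i$;
\item one function of the subgame that was running in round $i$, which is at most $e_{j,i}(y^i)$ at $y^i$ by (b) for that subgame;
\item functions of subgames that started after some round $s\ge i$, which are at most $-4b-\rho_ji\le e_{j,i}(y^i)$ at $y^i$ by \eqref{band}.
\end{itemize}
So the inequality holds. The sets $\Lambda_j$ only shrink, and hence \eqref{flat} gives (b).

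If $i$ belongs to an earlier phase, then $h_0(y^i)\le p_i(y^i)$ by \eqref{newbase} and induction over the phases. For $j\ge1$ we have $h_{j,t}(y^i)\le-4b\le p_i(y^i)$ by (a). Again \eqref{flat} gives (b).

For (c), first let the stored round $i$ belong to the present phase. By Step 3, $\lambda^i$ is still feasible in \eqref{flat}. In view of \eqref{dec}, it suffices to show that $h_{j,t}\ge\ell_{j,i}$ whenever $\omega_j(\lambda^i)>0$. This is trivial for $j=0$. If round $i$ did not use a subgame of layer $j$, then $\ell_{j,i}$ is a convex combination of tangents of frozen parts, and these parts are still present. If it did, then $i$ has been passed to that subgame in each of its later rounds. By (c) for the subgame, its latest function majorizes the tangent passed in round $i$, and this function occurs in the maximum defining $h_{j,t}$. In both cases $h_{j,t}\ge\ell_{j,i}$.

The same argument shows that $h_0^{\mathrm{new}}$ majorizes all tangents that are stored when the phase ends. Finally, if a stored round $i$ belongs to an earlier phase, then no layer is locked yet, by Step 3. Thus $p_t\ge h_0\ge\ell_i$.

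\medskip\noindent\emph{Step 5: proof of (d).} Consider the first $T$ rounds of a phase. Let $W_j$ be the sum of $(\text{number of rounds played})^\eta$ over the subgames of layer $j$. In each layer, all subgames except the last one ended by saturation.

Describe such a saturated subgame by the triple $(j,s,t)$, where $(s,t]$ is its set of rounds. If $(j,s,t)$ and $(j',s',t')$ are two of them with $j,j'\le n$ and $t<t'$, then layer $j'$ was not locked after round $t$. Hence
\[
\rho_{j'}\ge\rho_js/t\ge\rho_j-2(t-s)/t,
\]
and Lemma \ref{lem:count} applies. A saturated subgame $(n+1,s,t)$ that does not end the phase satisfies $2t\ge4s$, so the end times of these subgames at least double. Adding the last subgame of each layer and using $1-2^{-\eta}\ge\eta/2$, we obtain
\[
\sum_{j=1}^nW_j\le\frac{49\,nT^\eta}{\eta^2},\qquad\qquad W_{n+1}\le T^\eta+\frac{T^\eta}{1-2^{-\eta}}\le\frac{3T^\eta}{\eta}.
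\]

Let $v^j$ be the sum, over the subgames of layer $j$, of the witnesses for their latest functions. It is a witness for $h_{j,T}$. Different subgames have disjoint coordinates, so (d) for the subgames gives $\|v^j\|^2\le(\theta_j/\rho_j)MW_j$. Therefore
\[
\sum_{j=1}^n\|v^j\|^2\le\frac{49}2\,\frac{MT^\eta}{\eta^2},\qquad\qquad\|v^{n+1}\|^2\le\frac{MT^\eta}{\eta^2}.
\]

Suppose that the phase ends after round $T$. Since $(1-\theta)^n\ge1/2$, each $h_{j,T}$ with $1\le j\le n$ has weight at least $1/(4n)$ in \eqref{newbase}. All subgradients are nonnegative, so $v^{n+1}+4\sum_{j=1}^nv^j$ is a witness for $h_0^{\mathrm{new}}$. Its squared norm is at most $393MT^\eta/\eta^2$. Note that it does not involve the witness for the old base.

Consequently, in round $t$ of any phase, the base has a witness $w$ with $\|w\|^2\le393M(b+t)^\eta/\eta^2$. This also holds in the first phase, where $\|w\|=1$. Now $p_t=\max\{F_n,h_{n+1,t}\}$, and the base has weight at least $1/2$ in every subgradient of $F_n$. Hence $2w+v^{n+1}$ is a witness for $p_t$. The two terms have disjoint supports, so its squared norm is at most $1573M(b+t)^\eta/\eta^2$. This proves (d).
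\end{proof}

\subsection{Faster halving routines}
We now show that extra memory makes halving faster. In the first result, a small convex combination of two residuals is formed as in Wolfe's method of conjugate subgradients \cite{Wol75}; see also \cite{ZLJSJ20}. Repeating this step would normally require all earlier tangents. We avoid this by replacing the combination, after every step, with an actual record that has nearly the same residual.

\begin{theorem}[Three more records]\label{th:three}
There is an absolute constant $K_0$ such that the following holds for all $K\ge K_0$ and $Q,\mu_0>0$. If $\cH(m,\mu,1/(Q\mu))$ holds for all $0<\mu\le\mu_0$, then $\cH(m+3,\mu,1/(\sqrt KQ\mu))$ holds for all $0<\mu\le e^{-K^4}\mu_0$.
\end{theorem}

\begin{proof}
All implicit constants are absolute, and $K$ is large. Fix a regularizer $q$ of modulus $\mu\le e^{-K^4}\mu_0$. Values $\psi$ and residuals refer to $q$ unless stated otherwise.

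If the starting record $Z$ has zero residual, there is nothing to do. Otherwise we rescale so that its residual has norm $2$. We keep $Z$ stored throughout. By \eqref{cut}, every record that we obtain has $\psi\ge\psi_Z-2/\mu$.

We apply the given routine to regularizers of modulus $\mu+1/\lambda$ with $\lambda\ge2/\mu_0$. One halving then costs at most $\lambda/Q$ calls. We maintain a stored record $A$ with residual $a$ and $\gamma:=\|a\|$, and a counter $i$. Initially $A=Z$ and $i=0$. As soon as $\gamma\le1$, we return $A$. Until then we repeat the following stage with $\lambda=\lambda_i:=2K^{8i}/\mu_0$.

\medskip\noindent\emph{Probe.} Put $c:=x_A-K\lambda a/\gamma$ and add $\frac1{2\lambda}\|x-c\|^2$ to $q$. For this regularizer the residual of $A$ has norm $\gamma+K$. After $\lceil\log_2(\gamma+K)\rceil$ halvings we obtain a record $B$, with residual $b$, such that
\[
e:=b+(x_B-c)/\lambda\quad\text{satisfies}\quad\|e\|\le1.
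\]
Since $x_A-x_B=\lambda(Ka/\gamma+b-e)$, inequality \eqref{cut} gives
\begin{equation}\label{probe}
D:=\psi_A-\psi_B\ge\ip b{x_A-x_B}\ge\lambda\Big(\frac K\gamma\ip ba+\|b\|^2-\|b\|\Big).
\end{equation}

\noindent\emph{Serious step.} If $D\ge K\lambda/4$, we replace $A$ by $B$ and reset $i$ to $0$.

\medskip\noindent\emph{Null step.} If $D<K\lambda/4$, then \eqref{probe} yields
\[
\ip ba\le\gamma/2,\qquad\|b\|\le2K,\qquad D\ge\ip b{x_A-x_B}\ge-K^2\lambda .
\]
If $\gamma>3K$, we replace $A$ by $B$. Otherwise we put $\alpha:=\gamma^2/(50K^2)$, $w:=(1-\alpha)a+\alpha b$ and $\xi:=1/(400K^2)$. Since $\gamma>1$ and $\|a-b\|\le5K$,
\[
\|w\|^2\le\gamma^2-\alpha\gamma^2+25K^2\alpha^2=\gamma^2\Big(1-\frac{\gamma^2}{100K^2}\Big),\qquad\text{so}\qquad\|w\|\le\gamma-2\xi .
\]
We now look for a record whose residual is close to $w$. Keep $A$ and $B$ stored, put $\Lambda:=8K^2\lambda/\xi^2$, and add $\frac1{2\Lambda}\|x-x_A\|^2-\ip wx$ to $q$. Starting from $A$, after $O(\ln K)$ halvings we obtain a record $P$, with residual $r$, such that
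\[
\|r-w+(x_P-x_A)/\Lambda\|\le\xi/4.
\]
Combining \eqref{cut} for the tangents at $A$ and $B$ with weights $1-\alpha$ and $\alpha$ gives
\[
\psi_P\ge\psi_A+\ip w{x_P-x_A}-\alpha\big(D-\ip b{x_A-x_B}\big)\ge\psi_A+\ip w{x_P-x_A}-2K^2\lambda .
\]
On the other hand, $\psi_P\le\psi_A+\ip r{x_P-x_A}$. With $\zeta:=\|x_P-x_A\|/\Lambda$ we get
\[
\Lambda(\zeta^2-\zeta\xi/4)\le\ip{w-r}{x_P-x_A}\le2K^2\lambda=\Lambda\xi^2/4 .
\]
Hence $\zeta\le3\xi/4$ and $\|r-w\|\le\xi$. It follows that $\|r\|\le\gamma-\xi$ and $\psi_P\le\psi_A+3K\Lambda\xi$. We replace $A$ by $P$.

In both cases the null step ends by increasing $i$ by one.

\medskip\noindent\emph{Cost.} Besides the records of the given routine, only $Z$, $A$ and $B$ are stored. Since $\Lambda=O(K^6\lambda)$, a null step with counter $i$ costs at most $K^7\lambda_i/Q$ calls after its probe, and it raises $\psi_A$ by at most $K^6\lambda_i$. It leaves $\gamma\le3K$, and every null step that follows it directly lowers $\gamma$ by at least $\xi$. So the counter never exceeds $1+1200K^3$.

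A probe costs $O(\lambda_i\ln K/Q)$ calls, plus an excess of at most $\lambda_i\gamma/(KQ)$ if $\gamma>3K$. The latter case occurs only directly after a serious step, when $i=0$. By \eqref{probe}, that serious step had $D\ge\lambda_0\gamma^2/2$. So the excess is at most $D/(KQ)$, and we charge it to that step.

Now consider a maximal string of null steps followed by a serious step with counter $i$ and decrease $D$. We have $\sum_{i'<i}\lambda_{i'}\le2\lambda_i/K^8$ and $\lambda_i\le4D/K$. Hence the string and its serious step together lower $\psi_A$ by at least $D/2$, and they cost $O(D\ln K/(KQ))$ calls. The sum of $D$ over all serious steps is therefore at most $4/\mu$. The final string of null steps costs at most $e^{O(K^3\ln K)}/(Q\mu_0)\le1/(KQ\mu)$ calls. The total is $O(\ln K/(KQ\mu))$, which is at most $1/(\sqrt KQ\mu)$.
\end{proof}

The second result spends more memory at each level and loses only logarithmic factors. Its iteration is the inexact accelerated proximal point method \cite{Gul92,LMH15}. What we need is that its analysis involves only the outer records.

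\begin{theorem}[One accelerated level]\label{th:level}
There is an absolute constant $C_0$ such that, for all $K\ge2$ and $\mu>0$,
\[
\cH\big(m,(1+K^2)\mu,T\big)\quad\text{implies}\quad\cH\big(m+C_0K\ln K,\ \mu,\ C_0K(\ln K)^2\,T\big).
\]
\end{theorem}

\begin{proof}
Put $\alpha:=1/K$ and $\xi:=1/(16K)$. Divide all values $\psi$ and residuals $r^q$ by $K^2\mu$, and denote the results by $\Psi$ and $r$. They satisfy \eqref{cut} with modulus $\alpha^2$. For any point $c$, the given routine halves $\|r+x-c\|$ in $T$ calls.

We index the outer records by $k=0,1,\dots$ and keep all of them stored. By rescaling, we may assume that the starting record has $\|r_0\|=1$. Put $v_0:=x_0$. Given $x_k$ and $v_k$, let $c_k:=(x_k+\alpha v_k)/(1+\alpha)$. Starting from record $k$, we halve until we obtain a record $k+1$ with
\[
\|r_{k+1}+x_{k+1}-c_k\|\le\xi,\qquad\text{and we set}\qquad v_{k+1}:=(1-\alpha)v_k+\alpha x_{k+1}-r_{k+1}/\alpha .
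\]

At any moment, let $\widehat\Psi$ be the maximum of the functions $\Psi_i+\ip{r_i}{\cdot-x_i}+\frac{\alpha^2}2\|\cdot-x_i\|^2$ over the outer records obtained so far. It is $\alpha^2$-strongly convex, and $\widehat\Psi(x_i)=\Psi_i$ by \eqref{cut}. Let $z$ be its minimizer, and put
\[
\Phi_k:=\Psi_k-\widehat\Psi(z)+\frac{\alpha^2}2\|v_k-z\|^2\ \ge\ \frac{\alpha^2}2\big(\|x_k-z\|^2+\|v_k-z\|^2\big).
\]
Then $\Phi_0\le2(\Psi_0-\widehat\Psi(z))\le K^2$. Write $x=x_{k+1}$ and $r=r_{k+1}$. By \eqref{cut}, the definition of $\widehat\Psi$ and the convexity of the squared norm,
\begin{align*}
\Psi_{k+1}-(1-\alpha)\Psi_k-\alpha\widehat\Psi(z)&\le(1-\alpha)\ip r{x-x_k}+\alpha\ip r{x-z}-\frac{\alpha^3}2\|x-z\|^2,\\
\frac{\alpha^2}2\big(\|v_{k+1}-z\|^2-(1-\alpha)\|v_k-z\|^2\big)&\le\frac{\alpha^3}2\|x-z\|^2-\alpha\ip r{(1-\alpha)(v_k-x)+x-z}+\frac12\|r\|^2 .
\end{align*}
Adding these inequalities gives
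\[
\Phi_{k+1}-(1-\alpha)\Phi_k\le(1-\alpha^2)\ip r{x-c_k}+\tfrac12\|r\|^2\le-\tfrac14\|r\|^2+\xi\|r\|\le-\tfrac18\|r\|^2+2\xi^2 .
\]
Hence $\Phi_k\le(1-\alpha)^kK^2+2K\xi^2$ and $\|r_{k+1}\|^2\le8\Phi_k+16\xi^2$. In particular, $\|r_{k+1}\|\le1/2$ for $k=\lceil K\ln(64K^2)\rceil$.

Moreover, $\Phi_k\le2K^2$ for all $k$, which gives $\|r_k\|\le5K$ and $\|x_k-c_k\|\le\alpha\|x_k-v_k\|\le3K$. So each outer step needs at most $\lceil\log_2(128K^2)\rceil$ halvings. This gives the stated memory and cost.
\end{proof}

\section{Small norm of proximal gradient mapping with limited memory}
We now combine the results of Section 3 to bound $\Egap$ and $\Edist$ from both sides.

\subsection{The inverse cubic barrier}
The lower bound is obtained by smoothing the functions of Theorem \ref{th:game} with the Moreau envelope. Smoothing a piecewise linear resisting oracle is a known device \cite{GN15}.

\begin{theorem}[Barrier]\label{th:barrier}
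Let $m\ge0$, $N\ge1$, $d\ge2N+1$ and $0<\eta\le1$, and put $\Gamma:=(80/\eta)^{2m}N^\eta$. For every scheme with memory $m$ on $\RR^d$ and every $\kappa>0$, there is an admissible run in which all $g_k$ and $s^k$ vanish and
\[
\varphi_1-\varphi_*\le\kappa^2N,\qquad\|x^1-x^*\|^2\le\kappa^2N^3\Gamma,\qquad\min_{1\le k\le N}\|u^k\|^2\ge\kappa^2/\Gamma .
\]
Consequently,
\begin{equation}\label{lower}
\Egap(m,N)\ge\Big(\frac\eta{80}\Big)^{2m}N^{-1-\eta},\qquad\Edist(m,N)\ge\Big(\frac\eta{80}\Big)^{4m}N^{-3-2\eta}.
\end{equation}
\end{theorem}

\begin{proof}
By translation and rescaling we may assume that $x^1=0$ and $\kappa=1$. A proximal call at $(z,t)$ is answered with $x^k=z$, $g_k=0$ and $s^k=0$. So in every call the scheme chooses the point $x^k$. We let the adversary of Theorem \ref{th:game}, with $\tau=\rho=1$, play on the odd coordinates of $Y$ against the sets $S_k$ of the scheme.

We identify the span of the points and gradients produced so far with a subspace of $Y$, through a linear isometry that we extend as we go. If a new point $x^k\in\RR^d$ leaves the span, its new direction is sent to an unused even coordinate. If we define a vector in $Y$ outside the image, its new direction is identified with a new orthogonal direction of $\RR^d$. At most $2N+1$ extensions are needed. In what follows all vectors are regarded as elements of $Y$.

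In round $k$, define
\[
y^k:=\arg\min_{y\in Y_-}\big\{p_k(y)+\tfrac12\|y-x^k\|^2\big\},\qquad u^k:=x^k-y^k,\qquad f_k:=p_k(y^k)+\tfrac12\|u^k\|^2 .
\]
The optimality conditions give $u^k=a^k+\nu^k$ with $a^k\in\partial p_k(y^k)$, $\nu^k\ge0$ and $\ip{\nu^k}{y^k}=0$.

By induction, $x^k$ vanishes on all odd coordinates that were not opened before round $k$. On a coordinate $c$ opened in round $k$ we thus have $y_c^k=-a_c^k-\nu_c^k$. Complementarity forces $\nu^k_c=0$. Hence $(y^k,a^k)$ is a legal move.

Let $v^k$ be the witness from (d). Then $\|u^k\|^2\ge\|a^k\|^2\ge1/\|v^k\|^2\ge1/\Gamma$. Let $v$ be the coordinatewise maximum of $v^1,\dots,v^N$, so that $\|v\|^2\le N\Gamma$. Define the record $*$ by
\[
x^*=y^*:=-Nv,\qquad f_*:=-N,\qquad u^*=s^*=0,\qquad g_*=0 .
\]
Then $\|x^*\|^2\le N^3\Gamma$. Also $f_1\le p_1(0)\le0$, so $\varphi_1-\varphi_*\le N$.

It remains to check admissibility. Put $\pi_k:=p_k(y^k)$ and $\pi_*:=-N$. Substituting $x=y+u$ and $f=\pi+\frac12\|u\|^2$ shows that $I(i,j)$ is equivalent to
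\[
\pi_i\ge\pi_j+\ip{u^j}{y^i-y^j}.
\]
For $j=*$ this follows from (a). For $j\ne*$ we have $\ip{\nu^j}{y^i-y^j}\le0$, so it suffices to show that $\pi_i\ge\ell_j(y^i)$. There are three cases.
\begin{itemize}
\item If $i<j$, then $\pi_i\ge p_j(y^i)\ge\ell_j(y^i)$ by (b).
\item If $j\in S_i$, then $\pi_i=p_i(y^i)\ge\ell_j(y^i)$ by (c).
\item If $i=*$, then $\ell_j(y^*)=\ell_j(0)-N\ip{a^j}v\le p_j(0)-N\le\pi_*$.
\end{itemize}
So the run is admissible. Taking $\kappa^2=\Delta/N$ or $\kappa^2=R^2/(N^3\Gamma)$ gives \eqref{lower}.
\end{proof}

\begin{remark} Theorem \ref{th:barrier} has the following consequences and limits.
\begin{itemize}
\item For $m=0$ we may let $\eta\to0$. Thus the inverse cubic rate of \cite[Theorem 4.2]{CZ22} is optimal, up to a constant factor, among all proofs without backward inequalities.
\item Suppose that each step of a potential function argument is verified for all problems that fit a window of $h$ consecutive records and the minimizer. By Fact \ref{fact}, the argument has memory at most $h$. For fixed $h$ it cannot give $O(N^{-1-\delta})$ or $O(N^{-3-\delta})$ with $\delta>0$, under the respective initial conditions.
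\item A performance estimation certificate for a fixed-step method is a nonnegative combination of the inequalities $I(i,j)$. The theorem applies to it if we let $S_k$ consist of those $j<k$ for which some $I(i,j)$ with $i\ge k$ has a nonzero multiplier.
\item The run above need not come from a single function, so a method may be faster than any proof with memory $m$ can show. The theorem does not cover proofs that use further unknown points, such as minimizers of regularized problems \cite{Nes12,LOZ26}.
\end{itemize}
\end{remark}

\subsection{Accelerated norm minimization}
The dependence on $m$ in Theorem \ref{th:barrier} is the right one, up to the constant in the exponent.

\begin{theorem}[Rate versus memory]\label{th:trade}
There is an absolute constant $c>0$ such that, whenever $5\le m\le c\ln N$,
\begin{align*}
\Big(\frac{\ln N}m\Big)^{-4m}&\le N\,\Egap(m,N)\le\Big(\frac{\ln N}m\Big)^{-m/60},\\
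\Big(\frac{\ln N}m\Big)^{-8m}&\le N^3\Edist(m,N)\le\Big(\frac{\ln N}m\Big)^{-m/60}.
\end{align*}
\end{theorem}

\begin{proof}
Put $X:=(\ln N)/m$. If $c$ is small, then both $X\ge1/c$ and $N$ are large. With $\eta=1/X$ in Theorem \ref{th:barrier} we get $\Gamma=(80X)^{2m}e^m\le X^{4m}$, which gives both lower bounds.

For the upper bounds put $J:=\lfloor(m-2)/3\rfloor$, so that $m/7\le J\le m/3$. Let $N'\in\{N,\lfloor N/2\rfloor\}$ and $K:=(\ln N'/(2J))^{1/4}$. Then $K\ge X^{1/4}\ge K_0$. Starting from Lemma \ref{lem:base} and applying Theorem \ref{th:three} $J$ times, we obtain $\cH(3J+1,\mu,T)$ with
\[
\mu=e^{-JK^4}=1/\sqrt{N'},\qquad T=2K^{-J/2}\sqrt{N'}\in[1,2\sqrt{N'}].
\]
Since $N'$ is large and $3J+2\le m$, Lemma \ref{lem:rate}(i) yields
\[
\Egap(m,N')\le\frac{16K^{-J/2}}{N'}\le\frac{16X^{-m/56}}{N'} .
\]
By Lemma \ref{lem:rate}(ii), $\Edist(m,N)=O(N^{-3}X^{-m/56})$. For small $c$, the absolute constants are absorbed by passing from $m/56$ to $m/60$.
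\end{proof}

Finally, we locate the amount of memory at which the exponents change.

\begin{theorem}[Logarithmic threshold]\label{th:log}
Let $0<\delta<1$.
\begin{enumerate}
\item[(i)] If $\Egap(m,N)\le N^{-1-\delta}$ or $\Edist(m,N)\le N^{-3-\delta}$, then
\[
m\ge\frac{\delta\ln N}{8\ln(320/\delta)}.
\]
\item[(ii)] There are constants $C_\delta$ and $N_\delta$ such that, for $N\ge N_\delta$ and $m\ge C_\delta\ln N$,
\[
\Egap(m,N)\le N^{-2+\delta},\qquad\Edist(m,N)\le N^{-4+\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $\eta=\delta/4$ in \eqref{lower}. Either hypothesis implies $(320/\delta)^{4m}\ge N^{\delta/2}$, and the claim follows.

For (ii), fix $K\ge2$ with $C_0K(\ln K)^2\le K^{1+\delta/4}$. Let $j$ be the largest integer with $K^{j(1+\delta/4)}\le N^{1-\delta/4}$. Starting from $\cH(1,1,2)$ and applying Theorem \ref{th:level} $j$ times, we obtain $\cH(m',\mu,T)$ with
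\[
m'=1+jC_0K\ln K=O_\delta(\ln N),\qquad\mu=(1+K^2)^{-j},\qquad T=2K^{j(1+\delta/4)}\le2N^{1-\delta/4}.
\]
Since $\ln(1/\mu)=O(\ln N)$, Lemma \ref{lem:rate}(i) applies for large $N$. By the maximality of $j$,
\[
\mu T\le2K^{-j(1-\delta/4)}\le2KN^{-(1-\delta/4)^2/(1+\delta/4)}\le2KN^{-1+3\delta/4}.
\]
Hence $\Egap(m,N)\le16KN^{-2+3\delta/4}$ for $m\ge m'+1$. Lemma \ref{lem:rate}(ii) then gives $\Edist(m,N)=O_\delta(N^{-4+3\delta/4})$. Both claims follow for large $N$.
\end{proof}

\begin{remark}
The upper bounds use only inequalities between simultaneously available records, or between such a record and $*$; for \eqref{APG} it suffices to store the last two records. So Theorems \ref{th:trade} and \ref{th:log} remain true if the forward inequalities are also restricted to stored records.
\end{remark}

\section{Concluding remarks}
For deterministic methods in high dimension, the exponents $1$ and $3$ obtained in \cite{DW22,CZ22} are the best that potential functions with memory $o(\ln N)$ can prove. Memory of order $\ln N$ comes arbitrarily close to the optimal exponents $2$ and $4$. The schemes behind our upper bounds have very large constants and serve only to show that the barrier is sharp. We have not determined the constant in the exponent $\Theta(m)$, nor the least memory that gives exactly $O(N^{-4})$. We also leave open whether a similar barrier holds for randomized methods whose potential decreases in expectation.

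\section*{Appendix: The missing proofs}

\noindent{\bf The proof of Lemma \ref{lem:count}}:
For integers $0\le\beta\le\alpha\le\log_2T$, consider the class of triples with $2^\alpha\le t<2^{\alpha+1}$ and $2^\beta\le t-s<2^{\beta+1}$. Split $[2^\alpha,2^{\alpha+1})$ into $2^{\alpha-\beta}$ blocks of $2^\beta$ consecutive integers. By disjointness, triples of the class whose times $t$ lie in the same block have distinct indices $j$.

Let $J_l$ be the largest $j$ among the triples of the class with $t$ in the first $l$ blocks, and let $J_l=0$ if there is none. By hypothesis, a triple of the class with $t$ in block $l$ satisfies
\[
J_{l-1}-4n2^{\beta-\alpha}\le j\le J_l.
\]
So block $l$ contains at most $J_l-J_{l-1}+4n2^{\beta-\alpha}+1$ triples. The whole class contains at most $n+4n+2^{\alpha-\beta}\le6n$ triples. Therefore
\[
\sum(t-s)^\eta\le6n\sum_{\alpha\le\log_2T}\ \sum_{\beta\le\alpha}2^{(\beta+1)\eta}\le\frac{12\,nT^\eta}{(1-2^{-\eta})^2}\le\frac{48\,nT^\eta}{\eta^2},
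\]
where we used $1-2^{-\eta}\ge\eta/2$. \qed

\bigskip
\noindent{\bf The proof of Lemma \ref{lem:base}}:
Store $A$ and make the proximal call with $t=1/(1+\mu)$ and $z=x_A-t(u_A+\nabla q(x_A))$. Let $B$ be the new record, and put $h:=x_A-x_B$. Then
\[
(1+\mu)h=u_A+\nabla q(x_A)+s_B,\qquad r_B^q=h-(u_A-u_B).
\]
Adding $I(A,B)$ and $I(B,A)$ gives $\ip{u_A-u_B}h\ge\|u_A-u_B\|^2$ and $\ip{s_A-s_B}h\ge0$. The first inequality implies $\|r^q_B\|\le\|h\|$. The second implies $\ip{r_A^q}h\ge(1+\mu)\|h\|^2$. Hence $\|r^q_B\|\le\|r^q_A\|/(1+\mu)$. Since $(1+\mu)^{1/\mu}\ge2$, it suffices to make $\lceil1/\mu\rceil\le2/\mu$ such steps. \qed

\bigskip
\noindent{\bf The proof of Lemma \ref{lem:rate}}:
(i) Put $\varepsilon^2:=8\mu T\Delta/N$. By $I(k,*)$, every full record has $\varphi_k\ge\varphi_*$. Obtain record $2$ by the proximal call at $(x^1-u^1,1)$. With $h:=x^1-x^2$ we have $u^1-u^2=h-r^2$. So $I(1,2)$ gives the refined descent inequality
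\[
\varphi_1-\varphi_2\ge\ip{r^2}h+\tfrac12\|h-r^2\|^2=\tfrac12\|h\|^2+\tfrac12\|r^2\|^2 .
\]
In particular, $\|r^2\|^2\le2\Delta$.

Start with $A$ equal to record $2$, and repeat the following step while $\|r_A\|>\varepsilon$. Keep $A$ stored and take $q=\frac\mu2\|\cdot-x_A\|^2$. After $\lceil\log_2(2\|r_A\|/\varepsilon)\rceil$ halvings we obtain a record $B$ with $\|r_B^q\|\le\varepsilon/2$, and we replace $A$ by $B$.

If $\|r_B\|>\varepsilon$, then
\[
\varphi_A-\varphi_B\ge\ip{r_B}{x_A-x_B}=\frac1\mu\ip{r_B}{r_B-r_B^q}\ge\frac{\|r_B\|^2}{2\mu}.
\]
So the number of halvings in the following step is at most
\[
2+\log_2\frac{\|r_B\|}\varepsilon\le\frac{2\|r_B\|^2}{\varepsilon^2}\le\frac{4\mu(\varphi_A-\varphi_B)}{\varepsilon^2}.
\]
Thus all steps after the first need at most $4\mu\Delta/\varepsilon^2=N/(2T)$ halvings in total. The first step needs at most $\log_2(4\sqrt{2\Delta}/\varepsilon)\le\frac12\log_2(4N/\mu)$ halvings. The procedure therefore stops after at most $2+\frac N2+\frac T2\log_2(4N/\mu)\le N$ records.

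(ii) Run \eqref{APG}, with a gradient call at $z^i$ and a proximal call for $y^i$. Write $G:=z^i-y^i$, let $u$ be the gradient recorded at $z^i$, and let $z\in\{y^{i-1},x^*\}$ (only $z=x^*$ if $i=0$). Denoting recorded values as function values, condition (B) of Definition \ref{def:run} gives
\[
f(z)\ge f(z^i)+\ip u{z-z^i},\qquad f(y^i)\le f(z^i)-\ip uG+\tfrac12\|G\|^2,\qquad g(z)\ge g(y^i)+\ip{G-u}{z-y^i}.
\]
The middle inequality follows from the forward inequality between $z^i$ and $y^i$ by completing the square. Together they yield
\[
\varphi(z)\ge\varphi(y^i)+\ip G{z-z^i}+\tfrac12\|G\|^2.
\]
Adding the two instances with weights $B_{i-1}$ and $b_i$, we get
\[
B_i(\varphi(y^i)-\varphi_*)-B_{i-1}(\varphi(y^{i-1})-\varphi_*)\le b_i\ip G{v^i-x^*}-\frac{B_i}2\|G\|^2 .
\]
This says that \eqref{pot} is nonincreasing, as in \cite[Lemma 4.1]{CZ22}. Its value for $i=-1$ is at most $R^2/2$, and $B_j\ge b_j^2$. After $\lfloor N/4\rfloor$ iterations we therefore have a full record with $\varphi-\varphi_*\le4R^2/\lfloor N/4\rfloor^2$. We use it as the first of the $\lfloor N/2\rfloor$ records of a scheme for the gap condition. At most $N$ records are used in total. \qed

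\end{document}
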